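\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\VIP}{V_{\mathrm{IP}}}
\newcommand{\Nd}{\mathcal{N}_\delta}
\newcommand{\ob}{\bar o(1)}
\newcommand{\topic}[1]{\subsubsection*{#1}}

\title{On the optimal asymptotic error in\\ Monte Carlo least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares problems in which the residual and its Jacobian are available only through unbiased Monte Carlo estimates. The increasing precision (IP) method of Pfeiffer and Sato has mean squared error asymptotic to $\VIP/t$ after $t$ samples, where $\VIP$ is the trace of the usual sandwich covariance. We show that this constant is not optimal in general. Jacobian samples can carry information from distant points to the minimizer, and the cheapest way of doing so defines a constant $V^*\le\VIP$. We give a method, \emph{transported increasing precision}, that attains $V^*$ without convexity and without knowing the Hessian or the noise covariance. We then prove a matching local minimax lower bound for all methods. The ratio $V^*/\VIP$ can be zero under the hypotheses used to analyze IP, and it is arbitrarily small in a simple particle transmission problem. Finally, we show that no method whose queries settle at the minimizer can obtain this gain, and that IP is optimal when the Jacobian estimate is a pathwise derivative.
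\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the problem
\begin{equation}
\text{minimize } f(x)=\tfrac12\|Q(x)\|^2,\qquad x\in X\subseteq\R^n,
\end{equation}
where a simulator, run at a point $x$, returns unbiased and possibly correlated estimates $(\hat Q,\hat J)$ of the residual $Q(x)\in\R^m$ and its Jacobian $J(x)$. Pfeiffer and Sato~\cite{PS} call these \emph{Monte Carlo least-squares} (MCLS) problems. Their model case is $Q(x)=\int L(x,y)\,dy-\bar R$, estimated by drawing $Y$ from a density $p(\cdot|x)$ and setting
\begin{equation}
\hat R=\frac{L(x,Y)}{p(Y|x)},\qquad \hat Q=\hat R-\bar R,\qquad \hat J=\frac{\partial_xL(x,Y)}{p(Y|x)}.
\label{eq:is}
\end{equation}

The main theorems of~\cite[Section 7.1]{PS} concern \emph{increasing precision} (IP), a stochastic gradient method with a growing number of samples per iteration. For strongly convex $f$, with Hessian preconditioning or with averaging, its mean squared error after $t$ samples is asymptotic to $\VIP/t$, where
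\begin{equation}
\VIP=\tr\{S^{-1}\Sigma_A^2S^{-1}\},\qquad S=\nabla^2f(x^*),\qquad \Sigma_A^2=\Var[J^T\hat Q+\hat J^TQ],
\label{eq:vip}
\end{equation}
and everything is evaluated at the minimizer $x^*$. This is the sandwich formula familiar from efficient stochastic approximation, and to our knowledge no smaller constant has been obtained for MCLS.

However, IP never uses the fact that $J$ is the derivative of $Q$. This fact gives identities such as
\begin{equation}
Q(x)=\int_0^1\big[Q(x+sv)-(1-s)J(x+sv)v\big]\,ds,
\label{eq:segment}
\end{equation}
so that $Q(x)$ can be estimated without bias from samples taken elsewhere. There the noise may be smaller, or the noise in $\hat J$ may cancel the noise in $\hat Q$.

We optimize over all identities of this kind (Section~\ref{sec:transport}) and obtain a constant $V^*\le\VIP$. The \emph{transported increasing precision} method (TIP, Section~\ref{sec:tip}) learns the best identity as it runs, and its output $\hat x_t$ satisfies
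\[
\limsup_{t\to\infty}\ t\,E\|\hat x_t-x^*\|^2\le V^*.
\]
This bound is locally uniform in the problem (Theorem~\ref{thm:upper}), and no method has a smaller locally uniform bound (Theorem~\ref{thm:lower}). Thus $V^*$ is the exact local asymptotic minimax constant of MCLS. Theorem~\ref{thm:lower} also shows that $\VIP$ is a barrier for every method whose queries concentrate at the minimizer, whatever its step sizes, preconditioner or reuse of old samples.

For the estimators~\eqref{eq:is}, the gain is governed by the sampling density. Under mild regularity, $V^*=\VIP$ if $p$ does not depend on $x$. If it does and the residual vanishes at $x^*$, then $V^*<\VIP$ unless one explicit vector is zero (Section~\ref{sec:compare}). Examples are given in Section~\ref{sec:examples}, limitations in Section~\ref{sec:limitations}, and the formal statements and proofs in Section~\ref{sec:analysis}.

\subsection{Related work}

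\topic{Efficient stochastic approximation}
Averaging attains the sandwich covariance~\cite{Ruppert,PJ}. Later work gives non-asymptotic versions, both for growing batches~\cite{GWW} and for recursive variance reduction~\cite{ROOT}. Duchi and Ruan~\cite{DR} prove local minimax optimality of this covariance when a sample reveals an entire random function. Cutler, D\'iaz and Drusvyatskiy~\cite{CDD} do so for equilibria under decision-dependent sampling. These lower bounds do not cover a simulator that returns a value together with a non-pathwise estimate of its derivative. Our lower bound borrows their device of tilting the sampling law by a bounded score, and combines it with the van Trees argument~\cite{GL}.

\topic{Compositional optimization}
MCLS is a special case of stochastic compositional optimization~\cite{WFL}. Central limit theorems are known in that setting for sample average approximation~\cite{DPR} and for averaged iterates~\cite{ZL}. As in~\eqref{eq:vip}, their limits involve only the noise at the solution.

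\topic{Derivative data and control variates}
Integrating derivative observations to improve a function estimate is the idea of Hall and Yatchew~\cite{HY}, who study rates of convergence; see also~\cite{Dai}. Fu and Qu~\cite{FQ} use simulated gradients in parametric regression. Integration by parts is a standard source of control variates~\cite{OGC}. In rendering, control variates have been built from differences between pixels~\cite{RJN} and from earlier optimization steps~\cite{Nicolet}.

\topic{Optimal design}
The definition of $V^*$ and its dual are an infinite-dimensional form of Elfving's theorem~\cite{Elfving,Studden}. Learning a design while sampling is also an established idea; see~\cite{LS} for a recent treatment. What we add is the design problem that governs MCLS, a method that attains its value, and the proof that this value is optimal.

\section{Preliminaries}

\subsection{Remarks on notation}

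The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\|\cdot\|_2$ is the operator norm, and $B(x,r)$ is a closed ball. Let $d=m(n+1)$. We write $z\in\R^d$ as $(z^0,z^1)$, with $z^0\in\R^m$ and $z^1\in\R^{m\times n}$. For $W\in\R^{n\times m}$, the symbol $(W,0)$ denotes the map $z\mapsto Wz^0$.

The \emph{jet} of $u:\R^n\to\R^m$ is $ju=(u,\partial_xu)\in\R^d$. For $U:\R^n\to\R^{m\times n}$, the $d\times n$ matrix $jU$ is formed column by column. We use the truncation $\tau_T(z)=z\min\{1,T/\|z\|\}$ and the symmetric bilinear map
\[
b(z,w)=\tfrac12\big((z^1)^Tw^0+(w^1)^Tz^0\big),\qquad\text{so that}\qquad \nabla f=b(jQ,jQ).
\]

\subsection{Assumptions}

The known set $X$ is closed and convex with nonempty interior, and may be $\R^n$. After a translation we may suppose $0\in X$. A \emph{problem} $P$ is a measurable family of laws $(P_x)_{x\in X}$. A query at $x$ returns a fresh sample
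\[
Z=(\hat Q,\hat J)=jQ(x)+\xi_x\sim P_x,\qquad E[\xi_x]=0,\qquad \Var[\xi_x]=C(x).
\]
The matrix $C(x)$ may be singular. A \emph{method} chooses its queries adaptively, possibly at random, and outputs $\hat x_t$ after at most $t$ of them. As in~\cite{PS}, cost means the number of queries. The regularity conditions are listed in Section~\ref{sec:analysis}.

\subsection{The performance of IP}

Define $\Lambda\in\R^{n\times d}$ by
\[
\Lambda w=2S^{-1}b(jQ(x^*),w)=S^{-1}\big(J(x^*)^Tw^0+(w^1)^TQ(x^*)\big).
\]
To first order, replacing $Q$ by $Q+u$ moves the minimizer by $-\Lambda\,ju(x^*)$. In this notation $\VIP=\|\Lambda C(x^*)^{1/2}\|^2$. So IP has the error of estimating the linear functional $\Lambda\,jQ(x^*)$ with every sample taken at $x^*$.

\section{The transport approach}
\label{sec:transport}

Let $A\in\R^{n\times d}$ and $x\in X$. A \emph{rule for $A$ at $x$} is a finite $\R^{n\times d}$-valued measure $\mu$, with compact support in $X$, such that
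\begin{equation}
\int d\mu(y)\,ju(y)=A\,ju(x)\qquad\text{for all }u\in C_c^\infty(\R^n;\R^m).
\label{eq:rule}
\end{equation}
By cutting off and mollifying, \eqref{eq:rule} extends to every $u$ that is $C^1$ near $X$. Write $d\mu=K\,d\omega$ with $\omega$ a positive measure. The \emph{cost} of $\mu$ is
\[
\|\mu\|_C=\int\|K(y)C(y)^{1/2}\|\,d\omega(y),
\]
which does not depend on the choice of $\omega$. The constant studied in this paper is
\begin{equation}
V^*=\inf\big\{\|\mu\|_C^2:\ \mu\text{ is a rule for }\Lambda\text{ at }x^*\big\}.
\label{eq:vstar}
\end{equation}
The point mass $\Lambda\delta_{x^*}$ is a rule, so $V^*\le\VIP$.

The cost is a seminorm in $\mu$. Since $\|KC^{1/2}\|^2=\tr\{KCK^T\}$, it increases with $C$, and for any other covariance function $\bar C$,
\begin{equation}
\|\mu\|_{\bar C}\le\|\mu\|_C+\|\mu\|_I\sup_{y\in\operatorname{supp}\mu}\|\bar C(y)-C(y)\|_2^{1/2}.
\label{eq:perturb}
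\end{equation}
Here $\|\mu\|_I$ is the total variation of $\mu$.

\subsection{Estimating from a rule}

Suppose we have approximations $\tilde z$ of $jQ$ and $\bar C\succ0$ of $C$. Put $c=\|\mu\|_{\bar C}$. Draw $Y_1,\dots,Y_N$ independently from the probability measure $c^{-1}\|K\bar C^{1/2}\|\,d\omega$, obtain $Z_i$ by a query at $Y_i$, and set
\begin{equation}
\hat\mu_N=\int d\mu\,\tilde z+\frac cN\sum_{i=1}^N\frac{K(Y_i)\,(Z_i-\tilde z(Y_i))}{\|K(Y_i)\bar C(Y_i)^{1/2}\|}.
\label{eq:est}
\end{equation}
If $\mu=0$ we set $\hat\mu_N=0$. This estimator is exactly unbiased for $A\,jQ(x)$. Its mean squared error is at most $c^2/N$ once $\bar C$ dominates the second moment of $Z-\tilde z$ (Lemma~\ref{lem:est} in the appendices).

\subsection{Examples}
\label{sec:examples}

Both examples are worked out in Appendix~\ref{sec:problems}.

In \textbf{Problem A}, $X=\R$ and $f(x)=x^2/2$. The simulator returns
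\[
\hat Q=x+G_1+\sigma G_2,\qquad \hat J=1+G_1/\sqrt{1+x^2},
\]
where $G_1,G_2$ are independent standard Gaussians and $\sigma\ge0$. The hypotheses of both~\cite{PS} and this paper hold, and
\[
\VIP=1+\sigma^2,\qquad V^*=\sigma^2.
\]
For $\sigma=0$, the error of IP is asymptotic to $1/t$ and that of TIP is $o(1/t)$.

In \textbf{Problem B}, we recover the optical depth $a$ of a slab from the fraction $e^{-a}$ of particles that cross it, using~\eqref{eq:is} with exponential free paths. Here
\[
\VIP=e^a-1,\qquad V^*\sim4e^a/a^2\quad(a\to\infty).
\]
At $a=10$, TIP needs asymptotically less than one thirteenth of the samples that IP needs for the same error.

\section{The transported increasing precision method}
\label{sec:tip}

Fix $q>0$ and $x_1\in X$. We use a schedule of the same type as Hessian-preconditioned IP:
\[
N_k=\lceil k^q\rceil+2,\qquad \bar N_k=\sum_{i\le k}N_i,\qquad a_k=N_k/\bar N_k.
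\]
Within iteration $k$ we write
\[
N=N_k,\qquad\lambda=1/\log N,\qquad\eta=N^{-1/(4n)},\qquad X_N=X\cap[-\log N,\log N]^n.
\]

\subsection{A finite-dimensional family of rules}

Fix a smooth probability density $\rho$ supported in the unit ball, and put $\rho_\lambda(v)=\lambda^{-n}\rho(v/\lambda)$. Consider the cubes of the grid $\eta\mathbb Z^n$. Let $\mathcal S_N$ be the finite-dimensional space of tuples $\Phi=(\Phi_1,\dots,\Phi_n)$ of continuous functions $\R^n\to\R^{n\times m}$ that are multilinear on each cube and vanish on each cube not contained in $X_N$.

Suppose $B(x,\lambda)\subseteq X_N$. For $W\in\R^{n\times m}$ and $\Phi\in\mathcal S_N$, define the measure $\mu=\mu[x,A;W,\Phi]$ by its action on continuous functions $z$:
\begin{align}
\int d\mu\,z=Az(x)&+W\int\rho_\lambda(v)\Big[z^0(x+v)-z^0(x)-\int_0^1z^1(x+sv)v\,ds\Big]dv\nonumber\\
&+\sum_{i=1}^n\int\big[\partial_i\Phi_i(y)\,z^0(y)+\Phi_i(y)\,z^1(y)e_i\big]dy.
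\label{eq:family}
\end{align}
When $z=ju$, the first bracket vanishes and the second equals $\partial_i(\Phi_iu)$, whose integral is zero. Hence $\mu$ is a rule for $A$ at $x$, supported in $X_N$. It is affine in $(W,\Phi)$, so minimizing its cost is a finite-dimensional convex problem.

\subsection{The iteration}

\begin{enumerate}
\item \emph{Survey.} Split $X_N$ into cells by intersecting it with the half-open grid cubes. Make $\lceil\sqrt N\rceil$ queries at one fixed point of each nonempty cell, and apply $\tau_T$ with $T=N^{1/16}$ to the samples. Let $\tilde z$ and $\tilde C$ be their empirical mean and covariance, viewed as functions constant on each cell. Put $\bar C=\tilde C+\lambda I$ and $\tilde g=b(\tilde z,\tilde z)$.

\item \emph{Localize.} Let $\tilde x$ be a survey point minimizing $\|\tilde z^0\|$, with ties broken in a fixed order, and let $B_k=B(\tilde x,\lambda)$. Let $\tilde S$ have columns $(\tilde g(\tilde x+\lambda e_i)-\tilde g(\tilde x))/\lambda$. If $B(\tilde x,2\lambda)\not\subseteq X_N$ or $\tilde S$ is singular, abort the iteration with $x_{k+1}=\tilde x$. Otherwise let $y_k=\Pi_{B_k}(x_k)$, where $\Pi$ is Euclidean projection.

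\item \emph{Design.} Let $z'$ and $z''$ be the means of two independent batches of $\lceil N^{3/4}\rceil$ samples at $y_k$. Define $\hat\Lambda w=\tilde S^{-1}b(z'+z'',w)$. Choose $\mu=\mu[y_k,\hat\Lambda;W,\Phi]$ so that $\|\mu\|_{\bar C}$ is within $\lambda$ of its infimum over $(W,\Phi)$. Any measurable choice will do, such as the first suitable entry in a list of all rational coefficient vectors.

\item \emph{Update.} Compute~\eqref{eq:est} with $N$ new queries, and set
\[
g_k=\hat\mu_N-\tilde S^{-1}b(z',z''),\qquad x_{k+1}=\Pi_{B_k}(y_k-a_kg_k).
\]
\end{enumerate}

There are $O(N^{1/4}\log^nN)$ cells, so an iteration costs at most $N+O(N^{3/4}\log^nN)$ queries. Let $t_k$ be the sum of these deterministic bounds over the first $k$ iterations. Then $t_k\sim\bar N_k$ and $t_{k+1}/t_k\to1$. For $t_k\le t<t_{k+1}$, the output is $\hat x_t=x_{k+1}$. The method needs no constant of the problem and no time horizon.

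\section{Limitations and generalizations}
\label{sec:limitations}

\begin{itemize}
\item Our hypotheses and those of~\cite{PS} are not nested. We drop convexity and third derivatives. On the other hand, we need slightly more than two moments and H\"older continuity of $J$ and $C$ throughout $X$, since TIP samples away from $x^*$.
\item The results are asymptotic and count only queries. The survey and the design problem grow exponentially with $n$. We make no claim about pre-asymptotic performance and report no experiments.
\item The lower bound treats the simulator as a black box with fresh randomness at each query. It does not restrict methods that alter the sampling density or reuse random seeds.
\item We control the mean squared error, not the whole covariance matrix. Any positive definite quadratic loss is covered by a linear change of variables, but the best rule may depend on the loss.
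\item There is no gain for pathwise Jacobian estimates, which both test problems of~\cite{PS} use. For such simulators our results show that the constant of IP is optimal.
\end{itemize}

\section{Theoretical analysis}
\label{sec:analysis}

Section~\ref{sec:upper} analyzes TIP, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:compare} compares $V^*$ with $\VIP$. We fix a problem $P$ and use the following conditions.

\begin{assumption}\label{ass:f}
$Q$ is $C^1$ near $X$, and $C^2$ near an interior point $x^*$ of $X$. The matrix $S=\nabla^2f(x^*)$ is positive definite, and $\inf\{f(x):x\in X,\ \|x-x^*\|\ge r\}>f(x^*)$ for every $r>0$.
\end{assumption}

\begin{assumption}\label{ass:noise}
There are $\beta\in(0,1]$ and $H>0$ such that, for all $x,y\in X$ with $\|x-y\|\le1$,
\[
E\|\xi_x\|^{2+\beta}\le H,\qquad\|J(x)-J(y)\|+\|C(x)-C(y)\|\le H\|x-y\|^\beta.
\]
\end{assumption}

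\begin{assumption}[for the lower bounds only]\label{ass:couple}
For the same $x,y$, the noises can be coupled so that $E\|\xi_x-\xi_y\|^2\le H\|x-y\|^{2\beta}$.
\end{assumption}

Assumptions~\ref{ass:f} and~\ref{ass:noise} are in force throughout. Let $\Nd$ be the set of problems $\check P$ with the following properties, where a check marks the quantities belonging to $\check P$:
\begin{itemize}
\item $\check P$ satisfies Assumption~\ref{ass:noise} with constants $\beta$ and $2H$;
\item $\check Q-Q$ is $C^2$ near $X$, and its derivatives of orders $0$, $1$ and $2$ have norm at most $\delta$ on $X$;
\item for each $x$, samples from $\check P_x$ and $P_x$ can be coupled so that $E\|\check Z-Z\|^2\le\delta^2$.
\end{itemize}
Note that $P\in\Nd$. By the last property and Cauchy--Schwarz, $\sup_X\|\check C-C\|=O(\delta)$.

\subsection{Convergence analysis of TIP}
\label{sec:upper}

Lemma~\ref{lem:stable} controls the minimizers of nearby problems, and Lemma~\ref{lem:survey} shows that the survey is reliable. Lemma~\ref{lem:design} shows that the family~\eqref{eq:family} contains nearly optimal rules. These results give the variance of one step (Lemma~\ref{lem:step}), from which Theorem~\ref{thm:upper} follows.

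In this subsection, implied constants do not depend on $\delta$, $N$ or $\check P\in\Nd$. We write $\ob$ for a quantity bounded in norm by a deterministic function of $(\delta,N)$ that tends to zero as $\delta+1/N\to0$.

\begin{lemma}\label{lem:stable}
There are $\delta_0,c_0>0$ such that, for $\delta\le\delta_0$, every $\check P\in\Nd$ has a unique minimizer $\check x$. It satisfies $\nabla\check f(\check x)=0$, $\|\check x-x^*\|=O(\delta)$, and
\[
\check f(x)-\check f(\check x)\ge c_0\min\{\|x-\check x\|^2,1\}\qquad(x\in X).
\]
\end{lemma}

\begin{proof}
Choose a ball $B(x^*,r_0)$ in the interior of $X$ on which $Q$ is $C^2$ and $\nabla^2f\succeq\frac34S$. On this ball $\check f-f=O(\delta)$ in the $C^2$ norm, so $\nabla^2\check f\succeq S/2$ for small $\delta$.

By Assumption~\ref{ass:f}, there is $\kappa>0$ with $\|Q(x)\|\ge\|Q(x^*)\|+\kappa$ outside $B(x^*,r_0/2)$. For $\delta\le\kappa/3$ we have $\|\check Q(x)\|\ge\|\check Q(x^*)\|+\kappa/3$ there, and so $\check f(x)\ge\check f(x^*)+\kappa^2/18$. Thus $\check f$ attains its minimum in $B(x^*,r_0/2)$. The claims now follow from strong convexity on $B(x^*,r_0)$ and $\nabla\check f(x^*)=O(\delta)$.
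\end{proof}

\begin{lemma}\label{lem:survey}
Run iteration $k$ on $\check P\in\Nd$, with $\delta\le\delta_0$. Let $\gamma=\beta/(20n)$, and let $\mathcal E_k$ be the event that $\|\tilde z-j\check Q\|+\|\tilde C-\check C\|\le N^{-\gamma}$ on $X_N$. Then $\Pr[\mathcal E_k^c]=O(N^{-p})$ for every $p$. For small $\delta$ and large $N$, the following hold on $\mathcal E_k$.
\begin{enumerate}
\item[(i)] The iteration is not aborted, and $\check x\in B_k\subseteq B(x^*,O(\delta+\lambda))$.
\item[(ii)] $\tilde S=S+\ob$, and $\nabla^2\check f=S+\ob$ on $B_k$.
\item[(iii)] On $X_N$, $\ \check C+(j\check Q-\tilde z)(j\check Q-\tilde z)^T\preceq\bar C$ and $\|\bar C-C\|=O(\delta+\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assumption~\ref{ass:noise} and the convexity of $X$ give $\|\check J(x)\|=O(1+\|x\|)$ and $\|\check Q(x)\|=O(1+\|x\|^2)$. Hence $E\|\check Z\|^{2+\beta}=O(\log^6N)$ on $X_N$. The survey has three sources of error.

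First, truncation changes the first and second moments of $\check Z$ by $O(T^{-\beta}\log^6N)$. Second, the entries of $\tau_T(\check Z)$ and $\tau_T(\check Z)\tau_T(\check Z)^T$ are bounded by $T^2=N^{1/8}$. By Hoeffding's inequality, each of their empirical means is within $N^{-1/16}$ of its expectation, except with probability $2\exp(-N^{1/8}/2)$. Third, $j\check Q$ and $\check C$ vary by $O(\eta^\beta\log N)$ on a cell.

Take a union bound over entries and cells. Outside an event of probability $O(N^{-p})$, the errors in $\tilde z$ and $\tilde C$ are at most $N^{-\beta/(16n)}$ times a fixed power of $\log N$. For large $N$ this proves the bound on $\Pr[\mathcal E_k^c]$.

Now suppose $\mathcal E_k$ holds. For large $N$ we have $\check x\in X_N$. Since $\tilde x$ minimizes $\|\tilde z^0\|$ over $X_N$, we get $\|\check Q(\tilde x)\|\le\|\check Q(\check x)\|+2N^{-\gamma}$. Lemma~\ref{lem:stable} then gives $\|\tilde x-\check x\|=O(N^{-\gamma/2})=o(\lambda)$. This proves the inclusions in (i), and also $B(\tilde x,2\lambda)\subseteq X_N$.

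The second part of (ii) follows from the continuity of $\nabla^2f$ at $x^*$. On $B_k$ we have $\tilde g-\nabla\check f=O(N^{-\gamma})$. So each column of $\tilde S$ is within $O(N^{-\gamma}/\lambda)$ of an average over a segment in $B_k$ of the corresponding column of $\nabla^2\check f$. Hence $\tilde S=S+\ob$, and $\tilde S$ is invertible. Finally, (iii) holds because $N^{-\gamma}+N^{-2\gamma}\le\lambda$ for large $N$.
\end{proof}

\begin{lemma}\label{lem:design}
For every $\epsilon>0$ there are $r>0$ and $N_0,L_0<\infty$ with the following property. If $N\ge N_0$ and $\|x-x^*\|\le r$, then some $\mu=\mu[x,\Lambda;W,\Phi]$ with $\Phi\in\mathcal S_N$ satisfies
\[
\|\mu\|_C\le\sqrt{V^*}+\epsilon,\qquad\|\mu\|_I\le L_0.
\]
\end{lemma}

\begin{proof}
Take a rule for $\Lambda$ at $x^*$ of cost at most $\sqrt{V^*}+\epsilon/3$. Write it as $A_0\delta_{x^*}+\mu_0$, where $\mu_0$ has no atom at $x^*$. Its cost is $\|A_0C(x^*)^{1/2}\|+\|\mu_0\|_C$.

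\emph{Step 1: the atom.} Let $\chi\in C_c^\infty$ equal $1$ near the origin. For $A_1\in\R^{m\times n}$, apply~\eqref{eq:rule} to
\[
u_s(y)=\chi((y-x^*)/s)\,A_1(y-x^*).
\]
As $s\to0$, the jets $ju_s$ stay bounded and tend to zero except at $x^*$, where they equal $(0,A_1)$. By dominated convergence, $A_0$ and $\Lambda$ agree on $(0,A_1)$. Hence $\Lambda-A_0=(W,0)$ for some $W$, and $\mu_0$ is a rule for $(W,0)$ at $x^*$.

\emph{Step 2: moving off the boundary.} For $0<\kappa<1$, let $\varphi(y)=x^*+\kappa(y-x^*)$ and $Dz=(z^0,\kappa z^1)$. Let $\mu_1$ be the image of $\mu_0D$ under $\varphi$. Since $j(u\circ\varphi)=D\,(ju)\circ\varphi$, the measure $\mu_1$ is again a rule for $(W,0)$ at $x^*$. Its support is a compact subset of the interior of $X$. By dominated convergence, we can fix $\kappa$ so close to $1$ that $\|\mu_1\|_C\le\|\mu_0\|_C+\epsilon/3$.

\emph{Step 3: smoothing.} Define the smooth density
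\[
F(y)=\int\rho_\lambda(y-w-x+x^*)\,d\mu_1(w).
\]
It is supported within distance $r+\lambda$ of $\operatorname{supp}\mu_1$, and hence in the interior of $X$ when $r$ is small and $N$ is large. We have $\|F\,dy\|_I\le\|\mu_1\|_I$. By the triangle inequality, \eqref{eq:perturb} and Assumption~\ref{ass:noise},
\[
\|F\,dy\|_C\le\|\mu_1\|_C+O\big((r+\lambda)^{\beta/2}\big)\|\mu_1\|_I.
\]
Applying the rule $\mu_1$ to translates of $u$ gives
\[
\int F\,ju\,dy=W\int\rho_\lambda(v)u(x+v)\,dv.
\]
Write $Fz=F_0z^0+\sum_iF_iz^1e_i$. Integration by parts turns the last identity into
\[
F_0=W\rho_\lambda(\cdot-x)+\sum_i\partial_iF_i.
\]
Therefore formula~\eqref{eq:family}, with $A=\Lambda$ and with $(F_1,\dots,F_n)$ in place of $\Phi$, defines the measure $A_0\delta_x+F\,dy+\nu$. Here $\nu$ comes from the integral over $s$, and $\|\nu\|_I=O(\lambda)$.

\emph{Step 4: interpolation.} Let $\Phi_i$ be the multilinear interpolant of $F_i$ on the grid. For small $r$ and large $N$, all these functions are supported in one fixed compact subset of the interior of $X$, and $\Phi\in\mathcal S_N$. The second derivatives of $F$ are $O(\lambda^{-n-2})$. So $\Phi_i-F_i$ and its first derivatives are $O(\eta\lambda^{-n-2})$, which tends to zero.

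Thus $\mu[x,\Lambda;W,\Phi]$ differs from $A_0\delta_x+F\,dy$ by a measure whose total variation tends to zero, uniformly in $x$. Since $C$ is bounded and continuous, both claims follow by taking $r$ small and $N_0$ large.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\mathcal G_k$ be generated by the earlier iterations and the survey of iteration $k$. For small $\delta$ and large $N$, on $\mathcal E_k$,
\[
E[g_k|\mathcal G_k]=\tilde S^{-1}\nabla\check f(y_k),\qquad N\tr\Var[g_k|\mathcal G_k]\le V^*+\ob.
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\mathcal G_k$. Let $z=j\check Q(y_k)$. By Lemma~\ref{lem:est} and bilinearity,
\[
E[g_k|z',z'']=\tilde S^{-1}\big(b(z'+z'',z)-b(z',z'')\big)=\tilde S^{-1}\big(\nabla\check f(y_k)-b(z'-z,z''-z)\big).
\]
The vectors $z'-z$ and $z''-z$ are independent and centered, with second moments $O(N^{-3/4})$. So $b(z'-z,z''-z)$ has mean zero and second moment $O(N^{-3/2})$. This proves the first claim. With Lemma~\ref{lem:survey}(iii), Lemma~\ref{lem:est} and the law of total variance, it also gives
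\[
N\tr\Var[g_k]\le E[c^2]+O(N^{-1/2}),
\]
where $c$ is the $\bar C$-cost of the chosen rule.

Fix $\epsilon>0$. For small $\delta$ and large $N$, Lemma~\ref{lem:design} applies at $x=y_k$ and provides a pair $(W,\Phi)$. This pair is a candidate in the design step, and
\[
\mu[y_k,\hat\Lambda;W,\Phi]=\mu[y_k,\Lambda;W,\Phi]+(\hat\Lambda-\Lambda)\delta_{y_k}.
\]
By~\eqref{eq:perturb} and Lemma~\ref{lem:survey}(iii),
\[
c\le\sqrt{V^*}+\epsilon+L_0\,O(\sqrt{\delta+\lambda})+O(\|\hat\Lambda-\Lambda\|)+\lambda.
\]
Moreover $E\|\hat\Lambda-\Lambda\|^2=\ob$, because $\tilde S=S+\ob$ and $z=jQ(x^*)+\ob$. Hence $(E[c^2])^{1/2}\le\sqrt{V^*}+\epsilon+\ob$. Since $\epsilon$ is arbitrary, the second claim follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:f} and~\ref{ass:noise}, for every $q>0$ and $x_1\in X$, the output of TIP satisfies
\[
\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \sup_{\check P\in\Nd}\ t\,E_{\check P}\|\hat x_t-\check x\|^2\le V^*.
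\]
In particular, $\limsup_t t\,E_P\|\hat x_t-x^*\|^2\le V^*\le\VIP$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1/3)$, take $\delta$ small, and let $m_k=E_{\check P}\|x_k-\check x\|^2$. All bounds below hold for $k\ge k_0$, where $k_0$ does not depend on $\check P\in\Nd$.

On $\mathcal E_k$ we have $\check x\in B_k$, so neither projection increases the distance to $\check x$. Also $\nabla\check f(y_k)=\bar S(y_k-\check x)$, where $\bar S$ is an average of Hessians on $B_k$. By Lemma~\ref{lem:survey}(ii), $\|\tilde S^{-1}\bar S-I\|_2\le\epsilon$. Lemma~\ref{lem:step} then gives, on $\mathcal E_k$,
\[
E\big[\|x_{k+1}-\check x\|^2\,\big|\,\mathcal G_k\big]\le(1-(1-\epsilon)a_k)^2\|x_k-\check x\|^2+\frac{a_k^2}{N_k}\Big(V^*+\frac\epsilon2\Big).
\]
We always have $x_{k+1}\in X_{N_k}$, so $\mathcal E_k^c$ contributes $O(N_k^{-p}\log^2N_k)$ to $m_{k+1}$. Since $a_k\sim(1+q)/k$, this is $o(a_k^2/N_k)$ for large $p$. Thus
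\[
m_{k+1}\le(1-(1-\epsilon)a_k)^2m_k+a_k^2(V^*+\epsilon)/N_k.
\]
Put $v_k=\bar N_{k-1}m_k$. Using $\bar N_{k-1}=(1-a_k)\bar N_k$ and $a_k\to0$, we obtain
\[
v_{k+1}\le\frac{(1-(1-\epsilon)a_k)^2}{1-a_k}\,v_k+a_k(V^*+\epsilon)\le\big(1-(1-3\epsilon)a_k\big)v_k+a_k(V^*+\epsilon).
\]
The value $v_{k_0}$ is bounded uniformly over $\Nd$, and $\sum_ka_k=\infty$. Therefore
\[
\limsup_{k\to\infty}\ \sup_{\Nd}v_k\le\frac{V^*+\epsilon}{1-3\epsilon}.
\]
Since $t_{k+1}\sim\bar N_k$ and $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

Lemma~\ref{lem:dual} produces a perturbation of $Q$ that moves the minimizer as far as possible while being hard to detect at every point of $X$. Lemma~\ref{lem:info} converts such a perturbation into a bound on the error. Throughout, $U$ ranges over $C_c^\infty(\R^n;\R^{m\times n})$.

\begin{lemma}\label{lem:dual}
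Let $C_1$ be a bounded continuous covariance function on $X$ with $C_1\succeq c_1I$ for some $c_1>0$. Then, with $\mu$ ranging over the rules for $\Lambda$ at $x^*$,
\[
\inf_\mu\|\mu\|_{C_1}=\sup\Big\{\tr\{\Lambda\,jU(x^*)\}:\ \sup_X\|C_1^{-1/2}jU\|\le1\Big\}.
\]
\end{lemma}

\begin{proof}
Call the supremum $\kappa$. For any rule and any feasible $U$, Cauchy--Schwarz gives
\[
\tr\{\Lambda\,jU(x^*)\}=\int\tr\{KC_1^{1/2}\,C_1^{-1/2}jU\}\,d\omega\le\|\mu\|_{C_1}.
\]
So $\kappa$ is finite and at most the infimum.

Conversely, the map $C_1^{-1/2}jU|_X\mapsto\tr\{\Lambda\,jU(x^*)\}$ is a linear functional of norm $\kappa$ on a subspace of $C_0(X;\R^{d\times n})$. By the Hahn--Banach and Riesz theorems, it is represented by a measure $F\,d\omega$ with $\int\|F\|\,d\omega=\kappa$. Put $K=FC_1^{-1/2}$, which is integrable. Taking $U$ with a single nonzero column shows that $K\,d\omega$ satisfies~\eqref{eq:rule}, and its cost is $\kappa$.

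It remains to make the support compact. Let $\chi_R(y)=\chi(y/R)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near the origin. Then $j(\chi_Ru)=(\chi_RI+D_R)ju$, where $D_Rz=(0,z^0\nabla\chi_R^T)$ and $\|D_R\|=O(1/R)$. For large $R$, the measure $K(\chi_RI+D_R)\,d\omega$ is therefore a rule for $\Lambda$ at $x^*$, and its cost is at most $\kappa+O(1/R)$.
\end{proof}

\begin{lemma}\label{lem:info}
Suppose Assumption~\ref{ass:couple} also holds, and fix $\delta\le\delta_0$. Let $\sigma>0$ be sufficiently small and put $C_\sigma=C+\sigma^2I$. Fix $U$ and $\epsilon\in(0,1)$, and let $\psi=\|C_\sigma^{-1/2}jU\|^2$.

For every sufficiently small $r>0$, there are problems $P_\theta\in\Nd$ with residuals $Q+U\theta$, indexed by $\theta\in B(0,r)$, a probability density $\pi$ on $B(0,r)$, and $I_0<\infty$, with the following property. Every method with queries $Y_1,\dots,Y_t$ satisfies
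\begin{equation}
\int E_\theta\|\hat x_t-x^*(\theta)\|^2\,\pi\,d\theta\ \ge\ \frac{\big(|\tr\{\Lambda\,jU(x^*)\}|-\epsilon\big)_+^2}{I_0+\frac{1+\epsilon}{1-\epsilon}\int\sum_{i\le t}E_\theta[\psi(Y_i)]\,\pi\,d\theta},
\label{eq:vt}
\end{equation}
where $x^*(\theta)$ is the minimizer of $P_\theta$.
\end{lemma}

\begin{proof}
\emph{Step 1: the family.} Let $P_0$ be obtained from $P$ by adding independent $N(0,\sigma^2I)$ noise to each sample. In this proof $\xi_x$ denotes the noise of $P_0$, whose covariance is $C_\sigma(x)$. For small $\sigma$ we have $P_0\in\mathcal N_{\delta/2}$ and $E\|\xi_x\|^{2+\beta}\le\frac32H$. The H\"older bounds of Assumptions~\ref{ass:noise} and~\ref{ass:couple} are unchanged.

Let $M(x)=E[\xi_x\tau_T(\xi_x)^T]$. This matrix is symmetric, $\Var[\tau_T(\xi_x)]\preceq M(x)$, and $\|C_\sigma-M\|\le2HT^{-\beta}$. Fix $T$ so large that $M\succeq C_\sigma/(1+\epsilon)$ on $X$. Define the bounded function
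\[
h(x,z)=jU(x)^TM(x)^{-1}\big(\tau_T(z-jQ(x))-E[\tau_T(\xi_x)]\big).
\]
Under $P_{0,x}$,
\begin{equation}
E[h]=0,\qquad E[\xi_xh^T]=jU(x),\qquad E\|h\|^2\le(1+\epsilon)\psi(x).
\label{eq:score}
\end{equation}
Take $r$ with $r\sup\|h\|\le\epsilon$, and let $P_{\theta,x}$ have density $1+\theta^Th(x,\cdot)$ with respect to $P_{0,x}$. By~\eqref{eq:score}, its mean is $j(Q+U\theta)(x)$. So $P_\theta$ is a problem with residual $Q+U\theta$.

\emph{Step 2: membership in $\Nd$.} For small $r$, the conditions on the residual and on the $(2+\beta)$-th moment are immediate. The covariance of $P_{\theta,x}$ is
\[
C_\sigma(x)+E[\xi_x\xi_x^T\,\theta^Th]-jU(x)\theta\theta^TjU(x)^T.
\]
The derivative of $\tau_T$ at $w$ has operator norm at most $\min\{1,T/\|w\|\}$. Hence the functions $\tau_T(w)$, $w\otimes\tau_T(w)$ and $w\otimes w\otimes\tau_T(w)$ are locally Lipschitz, with derivatives $O(1+\|w\|)$. By Assumption~\ref{ass:couple} and Cauchy--Schwarz, their expectations at $w=\xi_x$ are bounded and $\beta$-H\"older in $x$. The same is then true of $M^{-1}$. So tilting increases the H\"older constant in Assumption~\ref{ass:noise} by only $O(r)$.

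Finally, with $\kappa=r\sup\|h\|$, we can write $P_{\theta,x}=(1-\kappa)P_{0,x}+\kappa P'_x$ for a law $P'_x\le2P_{0,x}$. This gives a coupling of $P_{\theta,x}$ and $P_{0,x}$ with mean squared distance $O(r)$, uniformly in $x$. Hence $P_\theta\in\Nd$ for small $r$.

\emph{Step 3: the van Trees argument.} By Lemma~\ref{lem:stable} and the implicit function theorem, $x^*(\theta)$ is $C^1$ near $0$, with derivative $-\Lambda\,jU(x^*)$ at $0$. So for small $r$, its divergence is within $\epsilon$ of $-\tr\{\Lambda\,jU(x^*)\}$ on $B(0,r)$. Let $\pi$ be the square of a smooth function supported in this ball, normalized to integrate to one. Then $I_0=\int\|\nabla\pi\|^2/\pi$ is finite.

The likelihood ratio of a run with respect to $P_0$ is $\mathcal L_\theta=\prod_i(1+\theta^Th(Y_i,Z_i))$, which is bounded above and below. We may assume that the left side of~\eqref{eq:vt} is finite. Integrating by parts in $\theta$ and taking expectations under $P_0$ gives
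\[
\int E_\theta\big\langle\hat x_t-x^*(\theta),\ \nabla\log\pi+\nabla\log\mathcal L_\theta\big\rangle\,\pi\,d\theta=\int\operatorname{div}x^*(\theta)\,\pi\,d\theta.
\]
The vector $\nabla\log\mathcal L_\theta$ is the sum of the terms $h(Y_i,Z_i)/(1+\theta^Th(Y_i,Z_i))$. By~\eqref{eq:score}, these are martingale differences under $P_\theta$, with conditional second moments at most $\frac{1+\epsilon}{1-\epsilon}\psi(Y_i)$. So the second moment of $\nabla\log\pi+\nabla\log\mathcal L_\theta$ is at most the denominator in~\eqref{eq:vt}. Cauchy--Schwarz completes the proof.
\end{proof}

Call a method \emph{local on $\Nd$} if, for each $\check P\in\Nd$ and $r>0$, the expected fraction of its $t$ queries that lie outside $B(\check x,r)$ tends to zero. This includes every method in~\cite{PS}, provided its iterates converge in probability on these problems.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:f}--\ref{ass:couple}, for every $\delta\in(0,\delta_0]$,
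\[
\liminf_{t\to\infty}\ \inf_{\text{methods}}\ \sup_{\check P\in\Nd}\ t\,E_{\check P}\|\hat x_t-\check x\|^2\ge V^*.
\]
Moreover, every method that is local on $\Nd$ satisfies
\[
\liminf_{t\to\infty}\ \sup_{\check P\in\Nd}\ t\,E_{\check P}\|\hat x_t-\check x\|^2\ge\VIP.
\]
\end{theorem}

\begin{proof}
We may assume that a method uses all $t$ queries. Fix $\sigma$ as in Lemma~\ref{lem:info}. Since $\|\mu\|_{C_\sigma}\ge\|\mu\|_C$, Lemma~\ref{lem:dual} provides $U$ with $\psi\le1$ on $X$ and $\tr\{\Lambda\,jU(x^*)\}\ge\sqrt{V^*}-\epsilon$. By~\eqref{eq:vt}, the first limit inferior is at least $\frac{1-\epsilon}{1+\epsilon}(\sqrt{V^*}-2\epsilon)_+^2$. Now let $\epsilon\to0$.

For the second claim we may assume $\VIP>0$. Choose $U$ with
\[
jU(x^*)=C_\sigma(x^*)\Lambda^T\big/\|\Lambda C_\sigma(x^*)^{1/2}\|.
\]
Then $\psi(x^*)=1$ and $\tr\{\Lambda\,jU(x^*)\}\ge\sqrt{\VIP}$. The function $\psi$ is bounded, and it is at most $1+\epsilon$ on some ball $B(x^*,2r_1)$. Take $r$ so small that $x^*(\theta)\in B(x^*,r_1)$ for $\|\theta\|\le r$. By locality and dominated convergence, the integral in the denominator of~\eqref{eq:vt} is at most $(1+\epsilon)t+o(t)$. Again let $\epsilon\to0$.
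\end{proof}

\subsection{Comparison with IP}
\label{sec:compare}

\begin{proposition}\label{prop:pathwise}
Suppose $P_x$ is the law of $j\hat Q(x)$, where the random field $\hat Q$ is continuously differentiable as a map from a neighborhood of $X$ into $L^2$. Then $V^*=\VIP$.
\end{proposition}

\begin{proof}
Put $\xi_y=j(\hat Q-Q)(y)$, and let $K\,d\omega$ be a rule for $\Lambda$ at $x^*$. For each scalar $\zeta\in L^2$, the function $u=E[\zeta(\hat Q-Q)]$ is $C^1$, with $ju(y)=E[\zeta\xi_y]$. Applying~\eqref{eq:rule} to all such $u$ shows that $\int K(y)\xi_y\,d\omega=\Lambda\xi_{x^*}$ in $L^2$. The triangle inequality in $L^2$ gives $\sqrt{\VIP}\le\int\|KC^{1/2}\|\,d\omega$.
\end{proof}

\begin{proposition}\label{prop:strict}
Suppose $Q(x^*)=0$ and $\Gamma(x)=\Var[\hat Q]$ is differentiable at $x^*$. With all quantities evaluated at $x^*$, let $J^+=(J^TJ)^{-1}J^T$ and
\[
\Delta(v)=\tr\big\{J^+\big(\partial_v\Gamma-2\Cov[\hat Jv,\hat Q]\big)(J^+)^T\big\}.
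\]
If the linear form $\Delta$ is not zero, then $V^*<\VIP$.
\end{proposition}

\begin{proof}
Here $S=J^TJ$ and $\Lambda=(J^+,0)$. For small $v$, identity~\eqref{eq:segment} at $x^*$, multiplied by $J^+$, is a rule for $\Lambda$. By Jensen's inequality its squared cost is at most
\[
\int_0^1\tr\Var_{x^*+sv}\big[J^+(\hat Q-(1-s)\hat Jv)\big]\,ds=\VIP+\tfrac12\Delta(v)+o(\|v\|),
\]
where the subscript indicates the query point. Take $v$ small, along a direction in which $\Delta$ is negative.
\end{proof}

For the estimators~\eqref{eq:is}, suppose that $\int\|J^+L\|^2/p\,dy$ can be differentiated under the integral sign. The derivative of the numerator cancels against the covariance term, and we are left with
\[
\Delta(v)=-E\big[\|J^+\hat R\|^2\,\partial_v\log p(Y|x^*)\big].
\]
So in a zero-residual problem, IP is strictly suboptimal whenever $E[\|J^+\hat R\|^2\nabla_x\log p(Y|x^*)]\ne0$, however small the set $X$ around $x^*$ is. If instead $p$ does not depend on $x$ and $L/p$ is $C^1$ in mean square, Proposition~\ref{prop:pathwise} applies.

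\section{Conclusion}

The optimal asymptotic error in MCLS is $V^*/t$, where $V^*$ is the squared cost of the cheapest rule for the linearized minimizer. TIP attains this error, and it improves on IP by a factor that can be arbitrarily large. Any locally uniform improvement of this kind requires a non-vanishing share of queries away from the minimizer. It remains open to attain $V^*$ with a design step that scales well with the dimension, and to obtain non-asymptotic bounds.

\appendix

\section{The problems used in the examples}
\label{sec:problems}

\subsection*{Problem A}

Assumptions~\ref{ass:f}--\ref{ass:couple} hold with $\beta=1$. The objective is quadratic, and the noises $\hat Q-Q$, $\hat J-J$ and $(\hat J-J)Q$ have moments of every order bounded uniformly in $x$. So the hypotheses of~\cite{PS} hold as well. We have $x^*=0$, $\Lambda=(1,0)$ and $\VIP=1+\sigma^2$.

Let $w(y)=\sqrt{1+y^2}-y$, so that $w(0)=1$ and $w'=-w/\sqrt{1+y^2}$. For every $\ell>0$,
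\[
u(0)=w(\ell)u(\ell)-\int_0^\ell(w'u+wu')\,dy
\]
is a rule. The noise in $w'\hat Q+w\hat J$ is $\sigma w'G_2$. Hence the cost is $w(\ell)\sqrt{1+\sigma^2}+\sigma(1-w(\ell))$, which tends to $\sigma$ as $\ell\to\infty$.

Conversely, take any rule and write $K=(K_0,K_1)$. Testing with $u\equiv1$ gives $\int K_0\,d\omega=1$, while $\|KC^{1/2}\|\ge\sigma|K_0|$. Thus $V^*=\sigma^2$.

The gain does not require a zero residual. Take $\sigma=0$ and append a second residual equal to a constant $c$, observed exactly, whose derivative is estimated by an independent standard Gaussian. Then $\VIP=1+c^2$. Adding an atom at $0$ for the new derivative to the rule above gives $V^*\le c^2$.

\subsection*{Problem B}

Let $a>1$ and $X=[1,a+\frac12]$. In~\eqref{eq:is}, take $p(y|x)=xe^{-xy}$ for $y>0$, $L(x,y)=p(y|x)1\{y>1\}$ and $\bar R=e^{-a}$. Then $Q(x)=e^{-x}-e^{-a}$, the function $f$ is strongly convex on $X$, and $x^*=a$. With $G=xY$, a standard exponential variable,
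\[
\hat R=1\{G>x\},\qquad\hat J=1\{G>x\}(1-G)/x.
\]
Using the same $G$ at all points verifies Assumptions~\ref{ass:noise} and~\ref{ass:couple} with $\beta=\frac12$.

By memorylessness, $\hat R$ and $\hat R+\hat J$ are uncorrelated, with variances $e^{-x}(1-e^{-x})$ and $e^{-x}/x^2$. Since $\Lambda=(-e^a,0)$, we get $\VIP=e^a-1$. Up to sign, the identity
\[
e^au(a)=e\,u(1)+\int_1^ae^y(u+u')\,dy
\]
is a rule for $\Lambda$. Therefore
\[
\sqrt{V^*}\le\sqrt{e-1}+\int_1^a\frac{e^{y/2}}y\,dy\sim\frac{2e^{a/2}}a.
\]
At $a=10$ this gives $V^*<1690$, whereas $\VIP>22025$.

For the matching lower bound, take $u(y)=-2e^{-y/2}/(y+\sqrt a)$ on $X$, extended smoothly with compact support. Then
\[
\|C^{-1/2}ju\|^2=\frac{u^2}{e^{-y}(1-e^{-y})}+y^2e^y(u+u')^2\le\frac7a+1.
\]
Lemma~\ref{lem:dual} gives $\sqrt{V^*}\ge(1+7/a)^{-1/2}\,2e^{a/2}/(a+\sqrt a)$. Hence $V^*\sim4e^a/a^2$.

\section{Variance of the transport estimator}

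\begin{lemma}\label{lem:est}
Let $\mu$ be a rule for $A$ at $x$. Let $\tilde z$ and $\bar C\succ0$ be fixed, bounded and measurable on its support. Then the estimator~\eqref{eq:est} has mean $A\,jQ(x)$. If also
\[
C+(jQ-\tilde z)(jQ-\tilde z)^T\preceq\bar C\quad\text{on }\operatorname{supp}\mu,
\]
then $\tr\Var[\hat\mu_N]\le\|\mu\|_{\bar C}^2/N$.
\end{lemma}

\begin{proof}
Each fraction in the sum in~\eqref{eq:est} has mean $c^{-1}\int d\mu\,(jQ-\tilde z)$. So $E[\hat\mu_N]=\int d\mu\,jQ=A\,jQ(x)$. Given $Y_i=y$, the second moment of that fraction is
\[
\frac{\tr\{K(C+(jQ-\tilde z)(jQ-\tilde z)^T)K^T\}}{\tr\{K\bar CK^T\}}(y)\le1.
\]
The $N$ fractions are independent, which gives the variance bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CDD} J. Cutler, M. D\'iaz and D. Drusvyatskiy, \emph{Stochastic approximation with decision-dependent distributions: asymptotic normality and optimality}, arXiv:2207.04173.
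\bibitem{Dai} X. Dai, \emph{Nonparametric estimation via partial derivatives}, arXiv:2209.07672.
\bibitem{DPR} D. Dentcheva, S. Penev and A. Ruszczy\'nski, \emph{Statistical estimation of composite risk functionals and risk optimization problems}, Ann. Inst. Statist. Math., 69 (2017).
\bibitem{DR} J. Duchi and F. Ruan, \emph{Asymptotic optimality in stochastic optimization}, Ann. Statist., 49 (2021).
\bibitem{Elfving} G. Elfving, \emph{Optimum allocation in linear regression theory}, Ann. Math. Statist., 23 (1952).
\bibitem{FQ} M. C. Fu and H. Qu, \emph{Regression models augmented with direct stochastic gradient estimators}, INFORMS J. Comput., 26 (2014).
\bibitem{GL} R. D. Gill and B. Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli, 1 (1995).
\bibitem{GWW} A. Godichon-Baggioni, N. Werge and O. Wintenberger, \emph{Non-asymptotic analysis of stochastic approximation algorithms for streaming data}, arXiv:2109.07117.
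\bibitem{HY} P. Hall and A. Yatchew, \emph{Nonparametric estimation when data on derivatives are available}, Ann. Statist., 35 (2007).
\bibitem{ROOT} C. J. Li, W. Mou, M. J. Wainwright and M. I. Jordan, \emph{ROOT-SGD: sharp nonasymptotics and near-optimal asymptotics in a single algorithm}, arXiv:2008.12690.
\bibitem{LS} J. Li and D. Simchi-Levi, \emph{Semiparametric efficiency in sequential experiments: characterization and design via average propensity}, arXiv:2606.31190.
\bibitem{Nicolet} B. Nicolet, F. Rousselle, J. Nov\'ak, A. Keller, W. Jakob and T. M\"uller, \emph{Recursive control variates for inverse rendering}, ACM Trans. Graph., 42 (2023).
\bibitem{OGC} C. J. Oates, M. Girolami and N. Chopin, \emph{Control functionals for Monte Carlo integration}, J. R. Stat. Soc. Ser. B, 79 (2017).
\bibitem{PS} G. T. Pfeiffer and Y. Sato, \emph{On stochastic optimization methods for Monte Carlo least-squares problems}, arXiv:1804.10079.
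\bibitem{PJ} B. T. Polyak and A. B. Juditsky, \emph{Acceleration of stochastic approximation by averaging}, SIAM J. Control Optim., 30 (1992).
\bibitem{RJN} F. Rousselle, W. Jarosz and J. Nov\'ak, \emph{Image-space control variates for rendering}, ACM Trans. Graph., 35 (2016).
\bibitem{Ruppert} D. Ruppert, \emph{Efficient estimations from a slowly convergent Robbins--Monro process}, Technical report, Cornell University, 1988.
\bibitem{Studden} W. J. Studden, \emph{Elfving's theorem and optimal designs for quadratic loss}, Ann. Math. Statist., 42 (1971).
\bibitem{WFL} M. Wang, E. X. Fang and H. Liu, \emph{Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions}, Math. Program., 161 (2017).
\bibitem{ZL} S. Zhao and Y. Liu, \emph{Distributed stochastic compositional optimization problems over directed networks}, arXiv:2203.11074.
\end{thebibliography}

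\end{document}
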